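# Weighted Barriers and a Global Interior-Point Map for Complementarity Problems over Hyperbolicity Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Zanjácomo (2000) obtained weighted central paths for monotone semidefinite complementarity problems from several interior-point maps, for weights near the multiples of the identity. We construct an interior-point map that is valid on the whole primal-dual interior, and we do so for every pointed hyperbolicity cone. The map comes from an explicit family of weighted barriers, indexed by the interior of the dual cone. The family is real analytic in the weight and contains the logarithmic barrier. After scaling, each member is self-concordant with parameter \(\sum_i w_i/\min_i w_i\), exactly as in linear programming. Every interior primal-dual pair determines exactly one weight. For nonlinear problems satisfying the assumptions of Monteiro and Zanjácomo, each strictly feasible point therefore lies on exactly one weighted path. For affine monotone problems, we bound the number of Newton steps needed to follow a weighted path or to pass between any two weighted centers.

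## 1. Introduction

Let \(E\) be a Euclidean space of dimension \(N\), and let \(K\subset E\) be a pointed closed convex cone with nonempty interior \(K_{++}\). Denote the dual cone by \(K^*\) and its interior by \(K^*_{++}\). Given a continuous map \(F:K\times K^*\times\mathbb R^m\to E\times\mathbb R^m\), we consider the complementarity problem

\[
F(x,y,z)=0,\qquad x\in K,\quad y\in K^*,\quad \langle x,y\rangle=0. \tag{1}
\]

When \(K\) is the nonnegative orthant, interior-point methods replace the last equation by \(x_iy_i=w_i\), where \(w>0\) is a vector of weights. This device has four basic properties (see Kojima et al. 1991, Jansen et al. 1996, Monteiro and Pang 1996).

- **(W1)** Every pair in \(K_{++}\times K^*_{++}\) has exactly one weight, which depends analytically on the pair.
- **(W2)** A strictly feasible monotone problem has exactly one feasible point with each weight.
- **(W3)** The pairs with a given weight form the graph of the negative gradient of a barrier. After scaling, this barrier is self-concordant with parameter \(\sum_i w_i/\min_i w_i\).
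- **(W4)** For affine monotone problems, the number of Newton steps needed to pass from one weight to another is bounded in terms of the weights alone.

These properties have been hard to retain together on other cones. For the semidefinite cone, Monteiro and Pang (1998) established (W2) for the equation \((XY+YX)/2=W\). Their weighted centers cover only the pairs with \(XY+YX\succ0\). Monteiro and Zanjácomo (2000) isolated conditions on a general equation \(\Phi(X,Y)=W\) under which that theory works. They verified the conditions for five more maps, with \(W\) in a conical neighborhood of the ray through the identity. The centers of Sturm and Zhang (2000) cover the whole interior but are not determined by their weights.

The closest earlier work is that of Chua. He found weighted centers for semidefinite programming that are unique and cover the interior (Chua 2006a), and he based target-following algorithms on them (Chua 2006b). He later defined a target map for general cones through chains of faces, with an algorithm for symmetric cones (Chua 2011). His semidefinite barriers use Cholesky factors in an ordered eigenbasis of the weight. They are not differentiable in the weight at the central path (see Example 2).

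We prove (W1)–(W4) for every pointed hyperbolicity cone. Let \(b=-\log p\) be the barrier of a hyperbolic polynomial \(p\), and fix \(e\in K_{++}\). Our replacement for \(x_iy_i=w_i\) is

\[
y=\Big(\int_0^1\nabla^2b\big((1-\tau)x+\tau v\big)\,d\tau\Big)e,\qquad w=-\nabla b(v). \tag{2}
\]

For fixed \(v\), the first right-hand side turns out to be the negative gradient of a self-concordant barrier in \(x\). This gives (W2) and (W3). The expression is also symmetric in \(x\) and \(v\), so the same fact gives (W1).

To our knowledge, the four properties have not previously been obtained together, even for the semidefinite cone. Hyperbolicity cones also include all spectrahedral cones and all homogeneous cones (Güler 1997). According to a recent preprint (OpenAI 2026), some of them have no semidefinite lift. Our proofs use no lift, matrix factorization or Jordan product.

The results have the following limits. The construction depends on \(e\) and treats \(x\) and \(y\) differently. We do not define centers for nonzero weights on the boundary of \(K^*\). The iteration bounds concern affine problems and count Newton steps.

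Several ingredients are borrowed. Myklebust and Tunçel (2014) used Hessians averaged over a segment as primal-dual scalings. The convexity in Lemma 1 is known (Güler 1997, Bauschke et al. 2001). Lemma 3 is the compatibility argument of Nesterov and Nemirovskii (1994), which Faybusovich and Tsuchiya (2017) applied to functions such as \(-\operatorname{tr}(C\log X)\). The boundedness argument in Theorem 2 follows Monteiro and Pang (1998) and Monteiro and Zanjácomo (2000).

Section 2 gives the background, the construction, examples and the main results. Section 3 proves (W1)–(W3), and §4 proves (W4).

We write \(G''(x)[h,h]\) and \(G'''(x)[h,h,h]\) for directional derivatives, and \(D_a\) for differentiation along \(a\). The symbol \(\preceq\) denotes the usual order on quadratic forms. The cone of positive semidefinite \(n\times n\) matrices is \(\mathcal S^n_+\).

## 2. Assumptions and main results

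### 2.1. Hyperbolic polynomials and barriers

A real homogeneous polynomial \(p\) of degree \(d\ge1\) is *hyperbolic* in the direction \(e\) if \(p(e)>0\) and \(\tau\mapsto p(\tau e-h)\) has only real roots for every \(h\in E\). Its *hyperbolicity cone* \(K\) is the closure of the component \(K_{++}\) of \(\{p\neq0\}\) that contains \(e\).

Part (a) below is due to Gårding (1959). Part (b) is equivalent to the refined Cauchy–Schwarz inequality of Bauschke et al. (2001, §4), applied modulo the lineality space of \(K\).

**Proposition 1.** *Let \(p\) be hyperbolic and \(x\in K_{++}\).*

(a) *The cone \(K\) is convex with interior \(K_{++}\). For each \(h\in E\), there are real numbers \(\lambda_1(h;x)\ge\dots\ge\lambda_d(h;x)\) such that*
\[
p(\tau x-h)=p(x)\prod_i\big(\tau-\lambda_i(h;x)\big).
\]
*Moreover, \(h\in K\) if and only if \(\lambda_d(h;x)\ge0\).*

(b) *For all \(h,k\in E\), we have \(\|\lambda(h;x)-\lambda(k;x)\|_2\le\|\lambda(h-k;x)\|_2\).*

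We call the \(\lambda_i(h;x)\) the eigenvalues of \(h\) in the direction \(x\). By (a), \(p\) has no zero in \(E+iK_{++}\). Put

\[
\|h\|_x=\|\lambda(h;x)\|_2,\qquad |h|_x=\|\lambda(h;x)\|_\infty=\min\{r\ge0: rx\pm h\in K\}.
\]

The last expression shows that \(|h|_{x+u}\le|h|_x\) for \(u\in K\). For \(b=-\log p\), the factorization in (a) gives

\[
-\langle\nabla b(x),h\rangle=\sum_i\lambda_i(h;x),\qquad b''(x)[h,h]=\|h\|_x^2,\qquad |b'''(x)[h,h,h]|\le2\|h\|_x^3. \tag{3}
\]

If \(K\) is pointed, then \(\|\cdot\|_x\) and \(|\cdot|_x\) are norms.

**Definition 1.** Let \(K\) be pointed and \(\alpha>0\). An *\((\alpha,\gamma)\)-barrier* is a \(C^3\) function \(G\) on \(K_{++}\) that has a positive definite Hessian, tends to \(+\infty\) at the boundary, and satisfies

\[
G(sx)=G(x)-\gamma\log s\quad(s>0),\qquad |G'''(x)[h,h,h]|\le2\alpha^{-1/2}G''(x)[h,h]^{3/2}.
\]

Thus \(G/\alpha\) is a logarithmically homogeneous self-concordant barrier with parameter \(\gamma/\alpha\). By (3), \(b\) is a \((1,d)\)-barrier. Write \(\|h\|_{G,x}=G''(x)[h,h]^{1/2}\), and let \(\|\cdot\|^*_{G,x}\) be the dual norm. The next facts are standard (Nesterov and Nemirovskii 1994, Chapter 2; Renegar 2001).

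**Proposition 2.** *Let \(G\) be an \((\alpha,\gamma)\)-barrier and \(x\in K_{++}\).*

(a) *The map \(-\nabla G\) is a diffeomorphism of \(K_{++}\) onto \(K^*_{++}\).*

(b) *If \(\|h\|_{G,x}<\sqrt\alpha\), then \(x+h\in K_{++}\). If \(\|r\|^*_{G,x}<\sqrt\alpha\), then \(-\nabla G(x)+r\in K^*_{++}\).*

(c) *If \(\|h\|_{G,x}\le\delta\sqrt\alpha\) with \(\delta<1\), then*
\[
\|\nabla G(x+h)-\nabla G(x)-\nabla^2G(x)h\|^*_{G,x+h}\le\sqrt\alpha\,\Big(\frac{\delta}{1-\delta}\Big)^2.
\]

Finally, let \(P\) be any convex \(C^2\) function with \(P(sx)=P(x)-\gamma\log s\). Then \(\langle\nabla P(x),x\rangle=-\gamma\) and \(\nabla^2P(x)x=-\nabla P(x)\). The Cauchy–Schwarz inequality gives

\[
\langle\nabla P(x),h\rangle^2\le\gamma\,P''(x)[h,h]. \tag{4}
\]

### 2.2. Assumptions, weighted barriers and examples

The first assumption is in force from now on. The second is the assumption of Monteiro and Zanjácomo (2000), stated for the cone \(K\).

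**Assumption 1.** The polynomial \(p\) has degree \(d\) and is hyperbolic in the direction \(e\), with \(p(e)=1\). Its hyperbolicity cone \(K\) is pointed.

**Assumption 2.** The map \(F\) is continuous and has the following properties.

(a) If \(F(x,y,z)=F(x',y',z')\), then \(\langle x-x',y-y'\rangle\ge0\).

(b) The map \(F(x,y,\cdot)\) is injective for each \((x,y)\in K_{++}\times K^*_{++}\).

(c) If the sequences \((x^k,y^k)\) and \(F(x^k,y^k,z^k)\) are bounded, then so is \(z^k\).

A *weight* is a vector \(w\in K^*_{++}\). Let \(v=v(w)\) be the unique point of \(K_{++}\) with \(-\nabla b(v)=w\). The *components* of \(w\) are the positive numbers \(w_i=\lambda_i(e;v)\). Denote the smallest by \(w_{\min}\) and the largest by \(w_{\max}\). By (3), their sum is \(\langle w,e\rangle\). Put

\[
\rho(w)=\frac{\langle w,e\rangle}{w_{\min}}\ge d,\qquad e^*=-\nabla b(e).
\]

**Definition 2.** The *weighted barrier* with weight \(w\) is

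\[
b_w(x)=\int_0^\infty\left(\frac{D_ep(x+tv)}{p(x+tv)}-\frac{D_ep(e+tv)}{p(e+tv)}\right)dt,\qquad v=v(w). \tag{5}
\]

We shall see that (2) is the equation \(y=-\nabla b_w(x)\). The derivatives of \(b_w\) at \(x\) are integrals of rational functions of \(t\). Partial fractions evaluate them once the roots of \(t\mapsto p(x+tv)\) are known.

**Example 1.** Let \(p(x)=x_1\cdots x_N\) and \(e=(1,\dots,1)\). Then \(v_i=1/w_i\) and \(b_w(x)=-\sum_iw_i\log x_i\). Equation (2) reads \(x_iy_i=w_i\).

**Example 2.** Let \(K=\mathcal S^n_+\), \(p=\det\) and \(e=I\). Then \(v(W)=W^{-1}\), and the components of \(W\) are its eigenvalues. Since
\[
\operatorname{tr}(X+tW^{-1})^{-1}=\operatorname{tr}\big[W(W^{1/2}XW^{1/2}+tI)^{-1}\big],
\]
the barrier and equation (2) are

\[
b_W(X)=\operatorname{tr}\big[W\big(\log W-\log(W^{1/2}XW^{1/2})\big)\big],\qquad Y=\int_0^\infty(X+tW^{-1})^{-2}\,dt .
\]

If \(X\) and \(Y\) commute, then \(W=XY\) solves this equation.

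For comparison, consider the ordered Cholesky barrier for \(n=2\) and \(W=\operatorname{diag}(1+\epsilon,1)\). It equals
\[
-\log\det X-\epsilon\log X_{11}\quad(\epsilon\ge0),\qquad -(1+\epsilon)\log\det X+\epsilon\log X_{22}\quad(\epsilon\le0).
\]
Its one-sided derivatives at \(\epsilon=0\) differ whenever \(X_{12}\neq0\).

**Example 3.** Let \(K=\{x:L(x)\succeq0\}\), where \(L\) is an injective linear map with \(L(e)=I\), and let \(p=\det L\). Then \(b_w(x)=b_W(L(x))\), with \(W=L(v)^{-1}\) and \(w=L^*(W)\). The construction thus selects an \(N\)-dimensional family of matrix weights, however large the matrices are.

**Example 4.** Problem (1) and Assumption 2 keep their form when \(x\) and \(y\) are exchanged. The results therefore also cover problems over duals of hyperbolicity cones. These include cones of sums of squares and cones of partial matrices with a positive semidefinite completion.

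### 2.3. The main results and their consequences

The first theorem gives (W1) and (W3).

**Theorem 1.** *Under Assumption 1, the following statements hold.*

(a) *The function \((x,w)\mapsto b_w(x)\) is real analytic on \(K_{++}\times K^*_{++}\). Moreover, \(b_{e^*}=b\), and \(b_{\mu w}=\mu b_w\) for \(\mu>0\).*

(b) *The function \(b_w\) is a \((w_{\min},\langle w,e\rangle)\)-barrier, so \(b_w/w_{\min}\) is a self-concordant barrier with parameter \(\rho(w)\). Also,*
\[
w_{\min}\nabla^2b\preceq\nabla^2b_w\preceq w_{\max}\nabla^2b. \tag{6}
\]
*If \(p\) has no repeated factor, then \(b_w\) is not an \((\alpha,\langle w,e\rangle)\)-barrier for any \(\alpha>w_{\min}\).*

(c) *For each \((x,y)\in K_{++}\times K^*_{++}\), exactly one weight \(w=\Phi(x,y)\) satisfies \(y=-\nabla b_w(x)\). The map \((x,y)\mapsto(x,\Phi(x,y))\) is an analytic diffeomorphism of \(K_{++}\times K^*_{++}\) onto itself, and*
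\[
\langle\Phi(x,y),e\rangle=\langle x,y\rangle,\qquad \Phi(e,y)=y. \tag{7}
\]

(d) *At every \((x,y)\in K_{++}\times K^*_{++}\), the relations \(\Phi'(x,y)(\Delta x,\Delta y)=0\) and \(\langle\Delta x,\Delta y\rangle\ge0\) imply \(\Delta x=\Delta y=0\).*

By (a), \(\Phi(x,y)=\mu e^*\) is the usual central path equation \(y=-\mu\nabla b(x)\). Statement (d) is the key condition, Assumption 2(e), of Monteiro and Zanjácomo (2000). Here it holds on the entire interior.

The second theorem gives (W2). Define

\[
\Omega=K_{++}\times K^*_{++}\times\mathbb R^m,\qquad \mathcal F_{++}=F(\Omega),\qquad H(x,y,z)=\big(\Phi(x,y),F(x,y,z)\big).
\]

**Theorem 2.** *Under Assumptions 1 and 2, the following statements hold.*

(a) *The map \(H\) is a homeomorphism of \(\Omega\) onto \(K^*_{++}\times\mathcal F_{++}\).*

(b) *Let \(w^k\) be a bounded sequence of weights, and let \(c^k\in\mathcal F_{++}\) converge to \(c\in\mathcal F_{++}\). Then the sequence \(H^{-1}(w^k,c^k)\) is bounded. If \(w^k\to0\), its accumulation points satisfy \(F(x,y,z)=c\) and \(\langle x,y\rangle=0\).*

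When \(0\in\mathcal F_{++}\), we call \(H^{-1}(w,0)\) the *\(w\)-center*. The curve \(\mu\mapsto H^{-1}(\mu w,0)\), \(\mu>0\), is a *weighted path*.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and \(0\in\mathcal F_{++}\).*

(a) *Each point of \(\Omega\cap F^{-1}(0)\) lies on exactly one weighted path, up to rescaling of \(\mu\).*

(b) *Each weighted path is bounded as \(\mu\downarrow0\), and its accumulation points \((\bar x,\bar y,\bar z)\) solve (1). They are maximally complementary, in the sense that every solution \((x^\circ,y^\circ,z^\circ)\) satisfies*
\[
\rho(w)\bar x-x^\circ\in K,\qquad \rho(w)\bar y-y^\circ\in K^*.
\]

(c) *If \(F\) is semialgebraic, each weighted path converges as \(\mu\downarrow0\).*

For (W4), let \(\mathcal A\subset E\times E\) be an affine subspace of dimension \(N\) that meets \(K_{++}\times K^*_{++}\). Assume that \(\langle\Delta x,\Delta y\rangle\ge0\) on its direction space \(\mathcal A_0\). A strictly feasible primal-dual pair of conic linear programs is a special case. Theorem 2 applies with \(m=0\) and an affine map \(F\) whose zero set is \(\mathcal A\).

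Let \(G\) be an \((\alpha,\gamma)\)-barrier, and let \((x,y)\in\mathcal A\) with \(x\in K_{++}\). The *Newton step* \((\Delta x,\Delta y)\in\mathcal A_0\) and the *proximity* \(\delta_G\) are defined by

\[
\nabla^2G(x)\Delta x+\Delta y=-y-\nabla G(x),\qquad \delta_G(x,y)=\alpha^{-1/2}\|y+\nabla G(x)\|^*_{G,x}. \tag{8}
\]

For \(G=b_w\), we take \(\alpha=w_{\min}\) and write \(\delta_w\). A point of \(\mathcal A\) with \(\delta_w\le1/10\) is an *approximate \(w\)-center*. Such a point is strictly feasible by Proposition 2(b). Newton's method reduces \(\delta_w\) quadratically once \(\delta_w\le1/4\) (Lemma 5).

**Theorem 3.** *For the affine problem just described and any weights \(w,w'\), the following statements hold.*

(a) *Let \(0<\epsilon<1\). From an approximate \(w\)-center, an approximate \(\epsilon w\)-center is reached along the weighted path in \(\lceil20\sqrt{\rho(w)}\log(1/\epsilon)\rceil\) Newton steps.*

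(b) *From an approximate \(w\)-center, an approximate \(w'\)-center is reached in*
\[
O\left(\sqrt d\left[1+\log\frac{\rho(w)}d+\log\frac{\rho(w')}d+\Big|\log\frac{\langle w',e\rangle}{\langle w,e\rangle}\Big|\right]\right)
\]
*Newton steps. The implied constant is absolute.*

(c) *The \(w\)-center satisfies \(\delta_{w'}\le1/4\) whenever*
\[
|v(w')-v(w)|_{v(w)}\le\frac{w_{\min}}{15\sqrt d\;w_{\max}}.
\]

Any strictly feasible pair \((x^0,y^0)\) is a valid starting point, since it is an exact weighted center. If one chooses \(e=x^0\) and rescales \(p\), its weight is \(y^0\), by (7). In the semidefinite case, the components of this weight are the eigenvalues of \(X^0Y^0\).

## 3. Proofs of the existence results

We first let the direction of differentiation in (5) vary. For \(a\in E\) and \(x,v\in K_{++}\), put

\[
g_a=\frac{D_ap}{p},\qquad B_{a,v}(x)=\int_0^\infty\big(g_a(x+tv)-g_a(e+tv)\big)\,dt .
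\]

Thus \(b_w=B_{e,v(w)}\). The rational function \(g_a\) is homogeneous of degree \(-1\) and equals \(-\langle\nabla b,a\rangle\) on \(K_{++}\).

**Lemma 1.** *Let \(x\in K_{++}\) and \(h\in E\). Then*

\[
g_a(\tau x-h)=\sum_\lambda\frac{\omega_\lambda(a)}{\tau-\lambda}, \tag{9}
\]

*where \(\lambda\) runs over the distinct eigenvalues of \(h\) in the direction \(x\). Each \(\omega_\lambda\) is linear in \(a\) and nonnegative on \(K\). For \(a\in K\),*

\[
g_a''(x)[h,h]\ge0,\qquad |g_a'''(x)[h,h,h]|\le3|h|_x\,g_a''(x)[h,h]. \tag{10}
\]

**Proof.** Let \(a\in K_{++}\), \(\operatorname{Im}\tau>0\) and \(u=\tau x-h\). Since \(p\) has no zero in \(E+iK_{++}\), the roots \(s_j\) of \(s\mapsto p(u+sa)\) have negative imaginary part. Hence \(g_a(u)=-\sum_j1/s_j\) has negative imaginary part.

The left side of (9) is therefore a real rational function of \(\tau\) that maps the upper half-plane into the lower one. Its poles lie among the real numbers \(\lambda\), so they are simple and have positive residues. It also vanishes at infinity. This proves (9) for \(a\in K_{++}\). Linearity extends (9) to all \(a\), and continuity gives \(\omega_\lambda\ge0\) on \(K\).

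Setting \(\tau=-1/\sigma\) and using homogeneity, we get
\[
g_a(x+\sigma h)=\sum_\lambda\frac{\omega_\lambda(a)}{1+\sigma\lambda}.
\]
The second and third derivatives at \(\sigma=0\) are \(2\sum\omega_\lambda(a)\lambda^2\) and \(-6\sum\omega_\lambda(a)\lambda^3\). This gives (10). □

Next, define

\[
M(x,v)=\int_0^\infty\nabla^2b(x+tv)\,dt=\int_0^1\nabla^2b\big((1-\tau)x+\tau v\big)\,d\tau .
\]

The two integrals agree by the substitution \(t=\tau/(1-\tau)\), because \(\nabla^2b\) is homogeneous of degree \(-2\). The second shows that the self-adjoint operator \(M(x,v)\) is analytic in \((x,v)\) and symmetric in its arguments. The first, applied to \(v\), is the integral of \(\frac{d}{dt}\nabla b(x+tv)\). Hence

\[
M(x,v)=M(v,x),\qquad M(x,v)v=-\nabla b(x),\qquad M(x,v)x=-\nabla b(v). \tag{11}
\]

**Lemma 2.** *The function \(B_{a,v}(x)\) is linear in \(a\) and analytic in \((x,v)\). It satisfies*

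\[
\nabla B_{a,v}(x)=-M(x,v)a,\qquad B_{v,v}=b,\qquad B_{a,v}(sx)=B_{a,v}(x)-g_a(v)\log s. \tag{12}
\]

*If \(a\in K\), then \(B_{a,v}\) is convex and*

\[
|B_{a,v}'''(x)[h,h,h]|\le3|h|_x\,B_{a,v}''(x)[h,h]. \tag{13}
\]

**Proof.** The integrand of \(B_{a,v}\) and its derivatives in \(x\) are \(O(t^{-2})\) as \(t\to\infty\), locally uniformly in \((x,v)\). We may therefore differentiate under the integral sign, which gives the gradient formula. Since \(B_{a,v}(e)=0\), analyticity follows from that of \(M\).

By (11), \(\nabla B_{v,v}=\nabla b\). Both functions vanish at \(e\), so they coincide. Also by (11), \(\langle\nabla B_{a,v}(x),x\rangle=-g_a(v)\) for all \(x\). Integrating along rays gives the last identity in (12).

For \(a\in K\), apply (10) at \(x+tv\), use \(|h|_{x+tv}\le|h|_x\), and integrate in \(t\). This gives convexity and (13). □

**Lemma 3.** *If \(a\in K\) and \(\beta>0\), then \(G=\beta b+B_{a,v}\) is a \((\beta,\beta d+g_a(v))\)-barrier.*

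**Proof.** The convex function \(B_{a,v}\) has an affine minorant, so \(G\) tends to \(+\infty\) at the boundary. Its Hessian is positive definite, and (12) gives the homogeneity.

Put \(r=\|h\|_x\) and \(q=B''_{a,v}(x)[h,h]/\beta\ge0\). By (3), (13) and \(|h|_x\le r\),

\[
|G'''(x)[h,h,h]|\le\beta(2r^3+3rq)\le2\beta(r^2+q)^{3/2}=2\beta^{-1/2}G''(x)[h,h]^{3/2}.
\]

The middle inequality follows from the convexity of \(s\mapsto s^{3/2}\). □

**Proof of Theorem 1.** (a) The map \(w\mapsto v(w)\) is analytic by the inverse function theorem, so Lemma 2 gives analyticity. We have \(b_{e^*}=B_{e,e}=b\). Since \(v(\mu w)=v(w)/\mu\), rescaling \(t\) in (5) gives \(b_{\mu w}=\mu b_w\).

(b) Let \(v=v(w)\). The vectors \(e-w_{\min}v\) and \(w_{\max}v-e\) lie in \(K\). By Lemma 2,

\[
b_w=w_{\min}b+B_{e-w_{\min}v,\,v}=w_{\max}b-B_{w_{\max}v-e,\,v}. \tag{14}
\]

Lemmas 2 and 3 now give (6) and the barrier property, with \(\gamma=g_e(v)=\langle w,e\rangle\).

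Suppose that \(p\) has no repeated factor and \(\alpha>w_{\min}\). Then \(e-\alpha v\notin K\). The common zeros of \(p\) and \(\nabla p\) form a set of dimension at most \(N-2\). We can therefore choose \(x\in K_{++}\) so that the segment from \(x\) to \(e-\alpha v\) leaves \(K\) at a point \(\xi\) with \(s=\nabla p(\xi)\ne0\).

Since \(p\ge0\) on \(\xi+K\), we have \(s\in K^*\). Euler's identity gives \(\langle s,\xi\rangle=0\). As \(\langle s,x\rangle>0\), it follows that \(\langle s,e-\alpha v\rangle<0\). Thus \(\omega=\langle s,e\rangle/\langle s,v\rangle\) lies in \((0,\alpha)\).

Let \(\phi(\tau)=b_w(\xi+\tau v)\). By (11) and (12), \(\phi'(\tau)=-g_e(\xi+\tau v)\). This differs from \(-\omega/\tau\) by a function analytic at \(0\). Hence, as \(\tau\downarrow0\),
\[
\frac{|\phi'''(\tau)|}{\phi''(\tau)^{3/2}}\to2\omega^{-1/2}>2\alpha^{-1/2}.
\]

(c) By (11) and (12),

\[
-\nabla b_w(x)=M(x,v)e=M(v,x)e=-\nabla B_{e,x}(v). \tag{15}
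\]

The function \(B_{e,x}\) is the weighted barrier with weight \(-\nabla b(x)\). By (b) and Proposition 2(a), the right side of (15) is a diffeomorphism in \(v\) from \(K_{++}\) onto \(K^*_{++}\). Hence \((x,w)\mapsto(x,-\nabla b_w(x))\) is an analytic bijection with nonsingular derivative. Its inverse defines \(\Phi\) and is analytic.

Finally, (11) gives \(\langle x,y\rangle=\langle M(x,v)x,e\rangle=\langle w,e\rangle\) and \(M(e,v)e=w\). This proves (7).

(d) Differentiate the identity \(y=-\nabla b_{\Phi(x,y)}(x)\) along a direction annihilated by \(\Phi'(x,y)\). This gives \(\Delta y=-\nabla^2b_w(x)\Delta x\). The Hessian is positive definite, so \(\langle\Delta x,\Delta y\rangle\ge0\) forces \(\Delta x=\Delta y=0\). □

The proof also shows how to compute the weight of a pair. The point \(v\) minimizes \(\langle y,\cdot\rangle+B_{e,x}\), which is self-concordant after scaling.

**Lemma 4.** *Suppose that \((x^k,y^k)\in K_{++}\times K^*_{++}\) converges to \((x,y)\) and that \(\Phi(x^k,y^k)\to w\in K^*_{++}\). Then \((x,y)\in K_{++}\times K^*_{++}\) and \(\Phi(x,y)=w\).*

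**Proof.** Let \(v^k=v(\Phi(x^k,y^k))\), so that \(v^k\to v(w)\). By (3), (11) and (15),
\[
|e|_{x^k}\le g_e(x^k)=\langle y^k,v^k\rangle\le C
\]
for some constant \(C>0\). Hence \(Cx-e\in K\), and so \(x\in K_{++}\). By continuity, \(y=-\nabla b_w(x)\), which lies in \(K^*_{++}\). □

**Proof of Theorem 2.** Suppose that \(H(x,y,z)=H(x',y',z')\), with common weight \(w\). By Assumption 2(a),

\[
0\le\langle x-x',y-y'\rangle=-\langle x-x',\nabla b_w(x)-\nabla b_w(x')\rangle .
\]

Strict convexity gives \(x=x'\), and then \(y=y'\). Assumption 2(b) gives \(z=z'\). Thus \(H\) is injective. By invariance of domain, it is a homeomorphism onto an open set. In particular, \(F\) is an open map on \(\Omega\).

Now take any sequence \((x^k,y^k,z^k)\in\Omega\) whose weights \(w^k\) are bounded and whose values \(c^k=F(x^k,y^k,z^k)\) converge to \(c\in\mathcal F_{++}\). We claim that it is bounded.

Choose an open set \(\mathcal N\), with compact closure in \(\Omega\), such that \(c\in F(\mathcal N)\). There is \(\eta>0\) such that
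\[
\langle x,\tilde y\rangle\ge\eta\|x\|,\qquad \langle\tilde x,y\rangle\ge\eta\|y\|
\]
for all \((\tilde x,\tilde y,\tilde z)\in\mathcal N\), \(x\in K\) and \(y\in K^*\). Since \(F(\mathcal N)\) is open, for large \(k\) we can write \(c^k=F(\tilde x^k,\tilde y^k,\tilde z^k)\) with a point of \(\mathcal N\). Assumption 2(a) and (7) give

\[
\eta\big(\|x^k\|+\|y^k\|\big)\le\langle x^k,\tilde y^k\rangle+\langle\tilde x^k,y^k\rangle\le\langle w^k,e\rangle+\langle\tilde x^k,\tilde y^k\rangle .
\]

So \((x^k,y^k)\) is bounded, and Assumption 2(c) proves the claim.

The claim and Lemma 4 show that \(H(\Omega)\) is closed in \(K^*_{++}\times\mathcal F_{++}\). This product is connected, and \(H(\Omega)\) is open and nonempty. Hence (a) holds. Statement (b) follows from the claim, (7) and the continuity of \(F\). □

**Proof of Corollary 1.** Theorem 2 gives (a) and the first sentence of (b).

Let \((x,y,z)\) be the \(\mu w\)-center. Put \(G=b_{\mu w}\), \(\alpha=\mu w_{\min}\) and \(\rho=\rho(w)\). Assumption 2(a) gives
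\[
\langle x^\circ,y\rangle+\langle x,y^\circ\rangle\le\langle x,y\rangle=\alpha\rho,
\]
and both terms on the left are nonnegative.

By Proposition 2(b), \(\langle x^\circ,y+r\rangle\ge0\) whenever \(\|r\|^*_{G,x}<\sqrt\alpha\). Hence
\[
\|x^\circ\|_{G,x}\le\langle x^\circ,y\rangle/\sqrt\alpha\le\rho\sqrt\alpha .
\]
In the same way, \(\|y^\circ\|^*_{G,x}\le\rho\sqrt\alpha\). Proposition 2(b) and the closedness of the cones now give \(x-x^\circ/\rho\in K\) and \(y-y^\circ/\rho\in K^*\). Passing to the limit proves (b).

For (c), fix \(v=v(w)\). Each coordinate of \(M(x,v)e\) is the integral over \([0,\infty)\) of a rational function of \(t\) with denominator \(p(x+tv)^2\). The roots of this denominator are real and negative. Partition \(K_{++}\) according to their multiplicities and use partial fractions. This expresses \(M(x,v)e\) through semialgebraic functions of \(x\) and their logarithms.

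The weighted path is therefore definable in the real exponential field, which is o-minimal (Wilkie 1996). By the monotonicity theorem (van den Dries 1998, Chapter 3), each coordinate of the path is monotone for small \(\mu\). Being bounded, it converges. □

## 4. Proof of the iteration bounds

We begin with the usual estimate for one Newton step.

**Lemma 5.** *Let \(G\) be an \((\alpha,\gamma)\)-barrier, and let \((x,y)\in\mathcal A\) with \(x\in K_{++}\).*

(a) *The Newton step (8) exists and is unique. If \(\delta=\delta_G(x,y)<1\), the proximity after the step is at most \((\delta/(1-\delta))^2\).*

(b) *Suppose that \(\delta_G(x,y)\le1/10\). Let \(G_+\) be an \((\alpha_+,\gamma_+)\)-barrier with*
\[
\alpha_+\ge\tfrac{19}{20}\alpha,\qquad \nabla^2G_+(x)\succeq\tfrac{19}{20}\nabla^2G(x),\qquad \|\nabla G_+(x)-\nabla G(x)\|^*_{G,x}\le\tfrac1{20}\sqrt\alpha. \tag{16}
\]
*Then one Newton step for \(G_+\) yields a point with \(\delta_{G_+}\le1/10\).*

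**Proof.** On \(\mathcal A_0\) we have
\[
\|\Delta x\|^2_{G,x}\le\langle\nabla^2G(x)\Delta x+\Delta y,\Delta x\rangle .
\]
The linear map from \(\mathcal A_0\) to \(E\) in (8) is therefore injective, and hence bijective. The same inequality shows that the step satisfies \(\|\Delta x\|_{G,x}\le\delta\sqrt\alpha\). The new residual is \(\nabla G(x+\Delta x)-\nabla G(x)-\nabla^2G(x)\Delta x\), so Proposition 2(c) gives (a).

Under (16), \(\delta_{G_+}(x,y)\le\frac{20}{19}\big(\frac1{10}+\frac1{20}\big)<\frac15\). By (a), one step reduces this to at most \(1/16\). □

To prove Theorem 3(c), we must bound the effect of a change of weight uniformly in \(x\). The next lemma does so by grouping zeros of \(p\) that lie on a common line.

**Lemma 6.** *For \(x,v\in K_{++}\) and \(a,k,h\in E\),*

\[
\left|\int_0^\infty b'''(v+tx)[a,k,h]\,dt\right|\le3\sqrt d\;|a|_v\,|k|_v\,\|h\|_x .
\]

**Proof.** Fix \(x,v,h\), and denote the integral by \(T(a,k)\). It suffices to prove

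\[
|T(k,k)|\le\sqrt{2d}\;|k|_v^2\,\|h\|_x. \tag{17}
\]

Indeed, if \(|a|_v=|k|_v=1\), polarization then gives \(|T(a,k)|\le2\sqrt{2d}\,\|h\|_x\le3\sqrt d\,\|h\|_x\).

*Reductions.* The proof of (17) will not use pointedness. The irreducible factors of \(p\), with suitable signs, are hyperbolic, and their cones contain \(K\). The quantities \(T\), \(d\) and \(\|h\|_x^2\) are additive over the factors, while \(|k|_v\) is the maximum over the factors. By the Cauchy–Schwarz inequality, we may assume that \(p\) is irreducible.

The discriminant of \(\tau\mapsto p(\tau v-k)\) is then a nonzero polynomial in \(k\). By continuity, we may assume that it does not vanish at \(k\) and that \(p(k)\ne0\).

*The eigenvalue curves.* Put \(u(t)=v+tx\) and \(\kappa_i(t)=\lambda_i(k;u(t))\). These functions are continuous, never vanish, and tend to \(0\) as \(t\to\infty\). The discriminant of \(\tau\mapsto p(\tau u(t)-k)\) is a polynomial in \(t\) that is nonzero at \(t=0\). Hence the \(\kappa_i(t)\) are distinct outside a finite set of exceptional times.

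At a nonexceptional time, let \(\xi_i=u-k/\kappa_i\), which is a zero of \(p\). Differentiating \(p(\kappa_iu-k)=0\) with respect to \(u\) gives

\[
D_h\kappa_i=-\kappa_i\frac{D_hp(\xi_i)}{D_up(\xi_i)},\qquad \kappa_i'(t)=-\kappa_i\frac{D_xp(\xi_i)}{D_up(\xi_i)} .
\]

The linear form \(a\mapsto D_ap(\xi_i)/D_up(\xi_i)\) is the residue of \(\tau\mapsto g_a(\tau u-k)\) at \(\kappa_i\). It is nonnegative on \(K\) by Lemma 1, and it equals \(1\) at \(u\). It is therefore positive at the interior point \(x\). Consequently \(|\kappa_i|\) is strictly decreasing, and

\[
D_h\kappa_i=r_i\,\kappa_i'(t),\qquad\text{where } r_i=\frac{D_hp(\xi_i)}{D_xp(\xi_i)} .
\]

*Change of variables.* Since \(b''(u)[k,k]=\sum_i\kappa_i^2\), we have
\[
T(k,k)=\sum_i\int_0^\infty2\kappa_i\,r_i\,\kappa_i'\,dt .
\]
Let \(I(\kappa)\) be the set of indices \(i\) for which \(\kappa\) lies strictly between \(0\) and \(\kappa_i(0)\). For \(i\in I(\kappa)\), let \(t_i\) be the unique time with \(\kappa_i(t_i)=\kappa\). Substituting \(\kappa=\kappa_i(t)\) in each integral gives

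\[
T(k,k)=-\int_{-|k|_v}^{|k|_v}2|\kappa|\sum_{i\in I(\kappa)}r_i(t_i)\,d\kappa . \tag{18}
\]

For all but finitely many \(\kappa\), the times \(t_i\) are nonexceptional, and hence distinct. Put \(c=v-k/\kappa\). Then \(\xi_i=c+t_ix\) and \(D_xp(\xi_i)\neq0\). So the numbers \(-t_i\) are distinct simple eigenvalues of the single vector \(c\) in the direction \(x\).

By implicit differentiation, \(r_i(t_i)\) is the derivative at \(\epsilon=0\) of the corresponding eigenvalue of \(c+\epsilon h\). Proposition 1(b) therefore yields

\[
\sum_{i\in I(\kappa)}r_i(t_i)^2\le\|h\|_x^2 .
\]

In particular, the integrals above converge absolutely. Let \(d_+\) and \(d_-\) count the positive and negative \(\kappa_i(0)\). The inner sum in (18) has absolute value at most \(\sqrt{d_\pm}\,\|h\|_x\), according to the sign of \(\kappa\). Hence
\[
|T(k,k)|\le\big(\sqrt{d_+}+\sqrt{d_-}\big)|k|_v^2\|h\|_x,
\]
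which implies (17). □

**Proof of Theorem 3.** (a) Let \(G=b_{\mu w}\) and \(G_+=(1-\theta)G\), with \(0<\theta\le1/(20\sqrt{\rho(w)})\). By (4), \(\|\nabla G(x)\|^*_{G,x}\le\sqrt{\alpha\rho(w)}\), where \(\alpha=\mu w_{\min}\). Thus (16) holds, and repeated use of Lemma 5(b) gives the bound.

(b) Put \(\bar w=\langle w,e\rangle/d\) and \(P=b_w-w_{\min}b\). Consider

\[
G=\beta b+\sigma P,\qquad\beta>0,\quad0\le\sigma\le1 .
\]

By (14) and Lemma 3, \(G\) is a barrier with \(\alpha=\beta\). We use two kinds of update.

*Changing \(\beta\).* Since \(\nabla^2G\succeq\beta\nabla^2b\), inequality (4) gives \(\|\nabla b(x)\|^*_{G,x}\le\sqrt{d/\beta}\). Replacing \(\beta\) by \((1+\theta)\beta\) therefore satisfies (16) whenever \(|\theta|\le1/(20\sqrt d)\).

*Changing \(\sigma\) when \(\beta=\bar w\).* By (6), \(\nabla^2P\preceq w_{\max}\nabla^2b\preceq d\beta\nabla^2b\). Hence \(\nabla^2G\succeq\tau\nabla^2P\), where \(\tau=\sigma+1/d\). The homogeneity constant of \(P\) is at most \(d\beta\), so (4) gives
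\[
\|\nabla P(x)\|^*_{G,x}\le\sqrt{d\beta/\tau}.
\]
Since \(\sqrt{\tau/d}\le\tau\), any change of \(\sigma\) within \([0,1]\) of size at most \(\sqrt{\tau/d}/20\) satisfies (16). A change of that full size moves \(\sqrt\tau\) by at least \(1/(42\sqrt d)\). Thus \(O(\sqrt d)\) steps take \(\sigma\) from \(1\) to \(0\), or from \(0\) to \(1\).

Start from \(b_w\), for which \(\beta=w_{\min}\) and \(\sigma=1\), and proceed as follows.

1. Raise \(\beta\) to \(\bar w\).
2. Lower \(\sigma\) to \(0\).
3. Move \(\beta\) to \(\bar w'=\langle w',e\rangle/d\).
4. Replace \(P\) by \(b_{w'}-w'_{\min}b\), and raise \(\sigma\) to \(1\).
5. Lower \(\beta\) to \(w'_{\min}\).

The final barrier is \(b_{w'}\). Since \(\bar w/w_{\min}=\rho(w)/d\), and likewise for \(w'\), Lemma 5(b) gives the stated count.

(c) Put \(v=v(w)\), \(k=v(w')-v\) and \(\epsilon=|k|_v\le1/15\). For \(0\le s\le1\), the point \(v_s=v+sk\) satisfies \(|\cdot|_{v_s}\le|\cdot|_v/(1-s\epsilon)\). Also \(|e|_v=w_{\max}\).

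At the \(w\)-center \((x,y)\), equation (15) gives
\[
r:=y+\nabla b_{w'}(x)=M(v_0,x)e-M(v_1,x)e .
\]
Differentiating \(M(v_s,x)\) in \(s\) and applying Lemma 6, we obtain

\[
|\langle r,h\rangle|\le3\sqrt d\,\|h\|_x\int_0^1\frac{w_{\max}\,\epsilon}{(1-s\epsilon)^2}\,ds=\frac{3\sqrt d\,w_{\max}\,\epsilon}{1-\epsilon}\,\|h\|_x .
\]

Since \((1+\epsilon)v-v_1\in K\), we have \(w'_{\min}\ge w_{\min}/(1+\epsilon)\). Together with (6) for the weight \(w'\), this yields

\[
\delta_{w'}(x,y)\le3\sqrt d\,\frac{w_{\max}}{w_{\min}}\,\epsilon\,\frac{1+\epsilon}{1-\epsilon}\le\frac15\cdot\frac87<\frac14 .\qquad\square
\]
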